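# High dimensional copulas based on products of bivariate functions: a characterization and an extension of the PBC model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying transformed bivariate copulas along the edges of a graph is a convenient way to build a copula in high dimension. Mazo, Girard and Forbes showed that, if each variable is transformed in the same way on all its edges, the only outcome is their product of bivariate copulas (PBC) model. We remove this assumption, as well as the assumption that the factors are transformed copulas. Without any smoothness or positivity requirement, we characterize the products of bivariate functions which are copulas on a graph and on all its partial covers, that is, on all graphs that look locally like a part of it. The criterion is local and strictly weaker than Liebscher's. It is exact for a single forest; for a single graph with cycles it is sufficient but need not be necessary. We deduce an explicit extension of the PBC model which accepts arbitrary bivariate copulas and can be simulated exactly on any graph. On $n$-regular graphs it reaches a negative Spearman's rho of order $1/n$ on all edges at once. This order is optimal when non-adjacent variables are independent, whereas products of transformed bivariate copulas cannot exceed the order $1/n^2$.

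## 1 Introduction

By Sklar's theorem, a distribution function with continuous margins is determined by these margins and a copula; see [11] for background. Bivariate copulas are plentiful, and it is natural to use them as building blocks in higher dimension. The difficulty is that they cannot be assembled arbitrarily.

One solution is multiplication. Liebscher [8], extending the device of Khoudraji described in [2], proved that a product of copulas is a copula once the arguments are suitably transformed. Independently, Huang and Frey [6] studied products of distribution functions as graphical models; the two approaches are compared in [14]. Mazo, Girard and Forbes [10] placed one bivariate copula on each edge of a graph and required the transformations not to depend on the edge. Their main theorem states that this leaves exactly one model, the PBC model, whose bivariate copulas can be chosen free of constraints. Later, Arbel, Crispino and Girard [1] gave an iterative parametrization of Liebscher's whole class, and Hofert and Pang [5] embedded it in a class of latent variable mixtures.

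All these product constructions rely on each factor being a distribution function. This is sufficient for the product to be one, but not necessary, and it has a price: we shall see that it confines negative dependence on an $n$-regular graph to the order $1/n^2$, whatever the transformations. We are not aware of a criterion which replaces it.

The main contribution of this paper is such a criterion (Theorem 2). Each variable may keep in reserve a univariate factor $\varphi_i$. An edge factor need only become a distribution function when multiplied by the reserve of either one of its endpoints, and *the same reserve serves all the edges at a vertex*. Conversely, every product model which is valid on all partial covers of its graph has this form. Liebscher's products are the case $\varphi_i\equiv1$, and the theorem of [10] is a further specialization. Other choices give new constraint-free models (Theorem 3), with a range of negative dependence that is wider by a factor of order $n$. The gain concerns negative dependence: for Blomqvist's coefficient we show that the upper bound of the PBC model cannot be improved by a product valid on all graphs of degree at most $n$.

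Several ideas are borrowed. The induction behind the sufficiency of the criterion is modelled on the vertex deletion argument of Heilmann and Lieb [4] and on Godsil's tree of paths [3]. Trees play a similar extremal role in the Lovász local lemma [13]. Graph covers are a standard tool for graphical models [12], and the messages in the proof of necessity are finite difference versions of those of [6].

The paper is organized as follows. Section 2 recalls the PBC model and puts products of bivariate functions in a canonical form. Section 3 gives the characterization and the new class. Section 4 compares ranges of dependence, and Section 5 deals with simulation and inference. Proofs are collected in the Appendix.

## 2 Products of bivariate functions

Let $G=(V,S)$ be a simple graph on $V=\{1,\dots,d\}$ without isolated vertices. We write $N(i)$ for the set of vertices adjacent to $i$, and $n_i=|N(i)|$. The independence copula and the Fréchet bounds are denoted by $\Pi$, $W$ and $M$. Bivariate functions attached to an edge obey the convention $f_{ji}(v,u)=f_{ij}(u,v)$.

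Functions are defined on $(0,1]^m$ and are read as $0$ at points with a zero coordinate. For a box $Q=\prod_k(a_k,b_k]$ with $0\le a_k<b_k\le1$, let $\Delta_Qf$ be the usual alternating sum of the values of $f$ at the corners of $Q$. We call $f$ *fully increasing* if $\Delta_Qf\ge0$ for all such boxes. In one variable this means nonnegative and nondecreasing. A copula is a fully increasing function with uniform margins. A *distortion* is a nondecreasing function $g:(0,1]\to(0,1]$ with $g(1)=1$.

A *Liebscher product* on $G$ is a function

$$\prod_{\{ij\}\in S}C_{ij}\big(g_{ij}(u_i),g_{ji}(u_j)\big),\qquad\text{with }\prod_{j\in N(i)}g_{ij}(u)=u\text{ for all }i,\tag{1}$$

where the $C_{ij}$ are bivariate copulas and the $g_{ij}$ are distortions. It is a copula [8], since a product of fully increasing functions is fully increasing. The result to be extended reads as follows.

**Theorem 1** ([10, Theorem 2]). *If in (1) the function $g_{ij}$ does not depend on $j$, then (1) is the PBC copula*

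$$\prod_{\{ij\}\in S}C_{ij}\big(u_i^{1/n_i},u_j^{1/n_j}\big).\tag{2}$$

We now let the factors be arbitrary. Given bivariate copulas $D=(D_{ij})_{\{ij\}\in S}$, define

$$P_{G,D}(u)=\prod_{i\in V}u_i\prod_{\{ij\}\in S}\frac{D_{ij}(u_i,u_j)}{u_iu_j}.\tag{3}$$

This formula makes sense on any finite simple graph. Setting the coordinates outside a set $A$ equal to one gives the same formula on the subgraph induced by $A$. Hence $P_{G,D}$ has uniform margins, and its margin on the edge $\{ij\}$ is $D_{ij}$. When it is a copula, two sets of variables with no edge between them are independent, as in the PBC model.

**Proposition 1.** *If a copula equals $\prod_{\{ij\}\in S}f_{ij}(u_i,u_j)$ for some real functions $f_{ij}$, then it equals $P_{G,D}$, where the $D_{ij}$ are its bivariate margins.*

The problem is thus to decide for which margins (3) is a copula.

## 3 The proposed copula class

The starting point is a weakening of the hypothesis of Liebscher's theorem. It holds for factors with any number of arguments.

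**Proposition 2.** *Let $\varphi_i$, $i\in V$, be distortions. Let $(\Phi_s)$ be a finite family of functions, each indexed by a set $s\subset V$ with $|s|\ge2$ and depending on $u_s=(u_i)_{i\in s}$. Suppose that $\varphi_j(u_j)\Phi_s(u_s)$ is fully increasing for every $s$ and every $j\in s$. Then*

$$\prod_{i\in V}\varphi_i(u_i)\prod_s\Phi_s(u_s)$$

*is fully increasing, and it remains so if any one of the $\varphi_i$ is omitted.*

To reach such a conclusion from Liebscher's theorem one would need a copy of some $\varphi_j$ for each factor. Here one copy for each variable is enough.

For bivariate factors this proposition has a converse. A *model* on $G$ is a collection $\mathcal K=(\mathcal K_{ij})$ of nonempty sets of bivariate copulas, one for each edge, with $\mathcal K_{ji}$ made of the transposes of the elements of $\mathcal K_{ij}$. The sets may be singletons or parametric families. A *partial cover* of $G$ is a finite simple graph $H$, together with a map $\pi$ from its vertices to $V$ which sends the neighbors of each vertex $x$ injectively into $N(\pi(x))$. Examples are $G$ itself, its subgraphs, its finite covers and, if $G$ is a cycle, all paths.

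We say that $\mathcal K$ is *valid on $H$* if $P_{H,D}$ is a copula for every choice of $D_{xy}\in\mathcal K_{\pi(x)\pi(y)}$, made freely on each edge of $H$. Validity on all partial covers expresses two features of the PBC model: no constraint links different edges, and only the local structure of the graph matters.

**Theorem 2.** *For any model $\mathcal K$ on any graph $G$, the following are equivalent.*

*(a) $\mathcal K$ is valid on every partial cover of $G$.*

*(b) $\mathcal K$ is valid on every partial cover of $G$ which is a tree.*

*(c) There are distortions $\varphi_i$ and $g_{ij}$, for $i\in V$ and $j\in N(i)$, with*

$$\varphi_i(u)\prod_{j\in N(i)}g_{ij}(u)=u,\qquad u\in(0,1],\tag{4}$$

*such that, for every ordered pair $(i,j)$ of adjacent vertices and every $D\in\mathcal K_{ij}$, the function*

$$(u,v)\mapsto g_{ij}(u)\,g_{ji}(v)\,\varphi_j(v)\,\frac{D(u,v)}{uv}\tag{5}$$

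*is fully increasing.*

*If $G$ is a forest, these statements are also equivalent to the validity of $\mathcal K$ on $G$ alone.*

Under (c), formula (3) becomes

$$P_{G,D}(u)=\prod_{i\in V}\varphi_i(u_i)\prod_{\{ij\}\in S}\Phi_{ij}(u_i,u_j),\qquad\Phi_{ij}(u,v)=g_{ij}(u)g_{ji}(v)\frac{D_{ij}(u,v)}{uv}.\tag{6}$$

The distortions in (4) are continuous, because each satisfies $1\le g(b)/g(a)\le b/a$ for $a<b$. By Sklar's theorem, the condition on (5) therefore says that this function equals $C(g_{ij}(u),\varphi_j(v)g_{ji}(v))$ for some copula $C$.

The case $\varphi_i\equiv1$ gives exactly the Liebscher products (1). If in addition $g_{ij}$ does not depend on $j$, then (4) forces $g_{ij}(u)=u^{1/n_i}$, and Theorem 1 is recovered. In general the $\Phi_{ij}$ need not be distribution functions.

The criterion is simplest when all edges are treated alike. Let $\mathcal K$ now be a single nonempty set of bivariate copulas, closed under transposition. Call it *$n$-valid* if (3) is a copula for every graph with degrees at most $n$ and every choice of margins in $\mathcal K$.

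**Corollary 1.** *Let $n\ge2$. The set $\mathcal K$ is $n$-valid if and only if there are distortions $\varphi,g$ with $\varphi(u)g(u)^n=u$ such that $g(u)g(v)\varphi(v)D(u,v)/(uv)$ is fully increasing for all $D\in\mathcal K$. Moreover, $n$-validity follows from the same property for trees only.*

The single solution $g(u)=u^{1/n}$ of Theorem 1 is thus replaced by any distortion $g$ such that $u/g(u)^n$ is nondecreasing. One family of solutions leads to a model which, like (2), accepts arbitrary bivariate copulas. For $c\in(0,1]$ and $m\ge1$, put

$$p(t)=c+(1-c)t,\qquad q_m(t)=t\left(\frac t{p(t)}\right)^{m-1}.$$

The map $t/p(t)$ is the transformation of Marshall and Olkin [9], and $q_m$ is an increasing bijection of $[0,1]$.

**Theorem 3.** *Let $c\in(0,1]$, let $C_{ij}$, $\{ij\}\in S$, be arbitrary bivariate copulas, and write $t_i=q_{n_i}^{-1}(u_i)$. Then*

$$\overline C_c(u)=\frac{\prod_{\{ij\}\in S}\big\{c\,C_{ij}(t_i,t_j)+(1-c)\,t_it_j\big\}}{\prod_{i\in V}\{c+(1-c)t_i\}^{n_i-1}}\tag{7}$$

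*is a copula. It is of the form (3), with margins*

$$D_{ij}(u_i,u_j)=u_iu_j\left\{1-c+c\,\frac{C_{ij}(t_i,t_j)}{t_it_j}\right\},\tag{8}$$

*and the model made of all these margins satisfies Theorem 2(c). For $c=1$, (7) is the PBC copula (2).*

The extension costs one scalar parameter and introduces no constraint. On every $n$-regular graph with $n\ge3$, it contains copulas which are not Liebscher products; this follows from Proposition 3 below.

## 4 Dependence properties

We consider Blomqvist's coefficient and Spearman's rho,

$$\beta(D)=4D(1/2,1/2)-1,\qquad\rho(D)=12\int_{[0,1]^2}\{D(u,v)-uv\}\,du\,dv.$$

Their values on the edge $\{ij\}$ are denoted by $\beta_{ij}$ and $\rho_{ij}$. For $n\ge2$, let

$$m_n=\max\big\{xy:\ 0\le x\le y,\ (1+x)^{n-1}(1+y)=2\big\}.$$

**Proposition 3.** *Let $n\ge2$.*

*(i) If $D$ belongs to an $n$-valid set, then $-m_n\le\beta(D)\le2^{1/n}-1$. On any $n$-regular graph, each value in this interval is attained, on all edges at once, by a copula (7).*

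*(ii) On an $n$-regular graph, every Liebscher product has an edge with $\beta_{ij}\ge-(2^{1/n}-1)^2$.*

*(iii) For $n\ge3$ we have $m_n>(2^{1/n}-1)^2$. As $n\to\infty$,*

$$n\,m_n\to\max_{0\le z\le\log2}z(2e^{-z}-1)\approx0.145.$$

The bound in (ii) is attained by the PBC copula with $C_{ij}=W$. So freeing the transformations in (1) does not improve on the PBC model, while (7) does, and reaches the exact limit of $n$-valid products. Numerical values are given in Table 1.

Table 1: Extreme values of Blomqvist's coefficient that can be shared by all edges of an $n$-regular graph.

| $n$ | minimum, products (1) | minimum, class (7) | maximum, class (7) |
|---|---|---|---|
| 2 | −0.172 | −0.172 | 0.414 |
| 3 | −0.0676 | −0.0785 | 0.260 |
| 5 | −0.0221 | −0.0377 | 0.149 |
| 10 | −0.00515 | −0.0164 | 0.0718 |
| 100 | −0.0000484 | −0.00146 | 0.00696 |

The next result shows that the order $1/n$ is optimal even outside the world of products.

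**Proposition 4.** *Let $G$ have degrees at most $n$ and mean degree $\bar n=2|S|/d$.*

*(i) Every vector $(\rho_{ij})\in[-1/(6n),\,3/(8n)]^S$ is attained by a copula (7) with $c=1/n$.*

*(ii) Every Liebscher product on $G$ has an edge with $\rho_{ij}\ge-3/\bar n^2$.*

*(iii) Every copula under which non-adjacent variables are pairwise independent has an edge with $\rho_{ij}\ge-1/\bar n$.*

Two examples illustrate the criterion and its limits.

**Example 1.** Let $D_\theta(u,v)=uv\exp(-\theta\log u\log v)$, $\theta\in[0,1]$, be the Gumbel–Barnett copula [11]. For $n\ge2$, the set $\{D_\theta\}$ is $n$-valid if and only if

$$\theta\le\frac1{4(n-1)}.$$

In contrast, a Liebscher product on an $n$-regular graph can have all its edge margins equal to $D_\theta$ only if $\theta\le1/n^2$. The proof is in the Appendix. The threshold corresponds to the Heilmann–Lieb bound $2\sqrt{n-1}$ on the zeros of matching polynomials [4].

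**Example 2.** On a single graph with cycles, Theorem 2(c) need not be necessary. Take the triangle with all margins equal to $D_\theta$, and put $b_i=1-\theta\sum_{j\ne i}\log u_j\ge1$. The density of (3) is

$$\frac{P_{G,D}(u)}{u_1u_2u_3}\,\{b_1b_2b_3-\theta(b_1+b_2+b_3)\},$$

which is nonnegative for $\theta=1/3$. So (3) is a copula on the triangle. By Example 1 and Corollary 1 it fails to be one on some path, and paths are partial covers of the triangle.

## 5 Simulation and inference

### 5.1 Simulation

The representation of (1) as a componentwise maximum is not available for (7). It is replaced by a procedure which follows self-avoiding walks in the graph. We work on the scale of the $t_i$, with

$$\tilde\Phi_{ij}(t,s)=\frac{c\,C_{ij}(t,s)+(1-c)ts}{p(t)p(s)},\qquad\tilde g(t)=\tilde\Phi_{ij}(t,1)=\frac t{p(t)}.$$

Note that $p$ is the distribution function of a variable which is $0$ with probability $c$ and uniform otherwise. Two routines call each other, and each returns a vector $T\in[0,1]^A$ for a subset $A\subset V$. All draws use fresh randomness.

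*Routine* $\mathrm{Draw}(A)$. If $A$ is empty, stop. Otherwise choose $r\in A$ and run $\mathrm{Draw}(A,r)$. Replace $T_r$ by its maximum with a draw from $p$.

*Routine* $\mathrm{Draw}(A,r)$. Let $B=N(r)\cap A$. If $B$ is empty, set $T_r=0$ and obtain the other coordinates from $\mathrm{Draw}(A\setminus\{r\})$. Otherwise proceed as follows.

- For each $j\in B$, draw $(X_j,Z_j)\sim C_{rj}$ and a standard uniform $\eta_j$. Put $Y_j=\min\{X_j,\ c(1/\eta_j-1)/(1-c)\}$, with $Y_j=X_j$ if $c=1$.
- Set $T_r=\max_{j\in B}Y_j$, and let $J$ be the index of the maximum.
- For $l\in B\setminus\{J\}$, replace $Z_l$ by a draw from the distribution function $s\mapsto\tilde\Phi_{rl}(T_r,s)/\tilde g(T_r)$.
- Obtain the other coordinates from $\mathrm{Draw}(A\setminus\{r\},J)$, then replace $T_l$ by $\max(T_l,Z_l)$ for each $l\in B$.

**Proposition 5.** *If $T$ is the output of $\mathrm{Draw}(V)$, then $(q_{n_1}(T_1),\dots,q_{n_d}(T_d))$ has distribution function (7). The procedure uses one draw from each $C_{ij}$ and $O(|S|)$ draws from explicit univariate distribution functions.*

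### 5.2 Inference

Suppose that the $D_{ij}$ are positive and twice continuously differentiable. Put $a_i=\partial_i\log P_{G,D}$ and $w_{ij}=\partial_i\partial_j\log D_{ij}$. The derivatives of $\log P_{G,D}$ in three distinct variables vanish. Differentiating its exponential once in each variable therefore gives the density

$$P_{G,D}(u)\sum_{E}\ \prod_{\{ij\}\in E}w_{ij}\prod_{i\text{ not covered by }E}a_i,$$

where $E$ runs over the matchings of $G$. This is a monomer-dimer partition function [4] with weights of either sign. Since (7) factorizes over the same edges as (2), the message-passing algorithm of [7] computes the likelihood on trees just as it does for the PBC model. We do not address its computation on general graphs.

## A Appendix

We use the following elementary facts. A function $f(x,y)$ with $x$ scalar is fully increasing if and only if $f(b,\cdot)-f(a,\cdot)$ is fully increasing for all $0\le a<b\le1$. Here $f(0,\cdot)=0$, and a function of no variable is fully increasing when it is nonnegative. Hence the property is preserved by sums, by fixing a variable and by adding a dummy variable. It is also preserved by products, as is seen by induction on the number of variables from

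$$(fh)(b,\cdot)-(fh)(a,\cdot)=\{f(b,\cdot)-f(a,\cdot)\}h(b,\cdot)+f(a,\cdot)\{h(b,\cdot)-h(a,\cdot)\}.$$

### Proof of Proposition 1

Since $\prod f_{ij}(1,1)=1$, we may rescale the factors so that $f_{ij}(1,1)=1$. Put $g_{ij}(u)=f_{ij}(u,1)$. The margins being uniform, $\prod_{j\in N(i)}g_{ij}(u)=u$, so no $g_{ij}$ vanishes on $(0,1]$. The margin on the edge $\{ij\}$ is

$$D_{ij}(u,v)=f_{ij}(u,v)\,\frac u{g_{ij}(u)}\,\frac v{g_{ji}(v)}.$$

Solving for $f_{ij}$ and multiplying over the edges gives (3). ∎

### Proof of Proposition 2

For $r\in V$, let $F^{(r)}=\prod_{i\ne r}\varphi_i\prod_s\Phi_s$. It suffices to show that every $F^{(r)}$ is fully increasing. We use induction on $|V|$. If $|V|=1$, then $F^{(r)}=1$.

Let $|V|\ge2$, and put

$$F'=\prod_{i\ne r}\varphi_i\prod_{s\not\ni r}\Phi_s.$$

By the induction hypothesis, $F'/\varphi_j$ is fully increasing for every $j\ne r$, and hence so is $F'$. Let $s_1,\dots,s_m$ be the index sets containing $r$. If $m=0$, then $F^{(r)}=F'$ and we are done.

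Otherwise choose $j_k\in s_k\setminus\{r\}$ for each $k$. Display $u_r$ as the first argument, and let $0\le a<b\le1$. Telescoping the product of the $\Phi_{s_k}$ gives

$$F^{(r)}(b,\cdot)-F^{(r)}(a,\cdot)=\sum_{k=1}^m\frac{F'}{\varphi_{j_k}}\cdot\Big[\varphi_{j_k}\{\Phi_{s_k}(b,\cdot)-\Phi_{s_k}(a,\cdot)\}\Big]\cdot\prod_{l<k}\Phi_{s_l}(b,\cdot)\prod_{l>k}\Phi_{s_l}(a,\cdot).$$

In each term, the first factor is fully increasing by induction. The bracket is fully increasing because $\varphi_{j_k}\Phi_{s_k}$ is. For $x>0$, the function $\Phi_{s_l}(x,\cdot)$ is a section of the fully increasing function $\varphi_r\Phi_{s_l}$, divided by the positive constant $\varphi_r(x)$. For $x=0$ it is zero. Every term is thus fully increasing, which completes the induction. ∎

### Proof of Theorem 2

*(c) implies (a).* Let $H$ be a partial cover with margins $D_{xy}$. Define $\Phi_{xy}$ as in (6), using the distortions attached to $\pi(x)$ and $\pi(y)$. Since $\pi$ is injective on the neighbors of each vertex, (4) shows that $P_{H,D}$ equals

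$$\prod_x\varphi_{\pi(x)}(u_x)\prod_{\{xy\}}\Phi_{xy}(u_x,u_y)$$

multiplied by the unused distortions $g_{\pi(x)l}(u_x)$, where $l\in N(\pi(x))$ is not the image of a neighbor of $x$. Condition (5), applied to both orientations of each edge, is the hypothesis of Proposition 2. So $P_{H,D}$ is fully increasing. Its margins are uniform, hence it is a copula.

*(a) implies (b).* This is immediate.

*(b) implies (c).* The proof has four steps.

**Step 1: messages.** For adjacent $i,j$, a *branch of type $(i,j)$* consists of:

- a tree $T$ which is a partial cover of $G$;
- a leaf $o$, called the root, with $\pi(o)=i$ and whose neighbor is mapped to $j$;
- margins $D$ on the edges of $T$, chosen according to $\mathcal K$;
- a box $Q$ in the variables other than $u_o$.

Its *message* is the function $\mu(u)=u^{-1}\Delta_QP_{T,D}(u,\cdot)$ of $u=u_o\in(0,1]$. Let $\mathcal M_{ij}$ be the set of all messages of type $(i,j)$.

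By (b), $u\mu(u)$ is nonnegative and nondecreasing. In particular, if $\mu(a)>0$, then $\mu>0$ on $[a,1]$. Three further properties are needed. In them, $D\in\mathcal K_{ij}$ is arbitrary and $R(u,v)=D(u,v)/(uv)$.

(M1) For each $v$, the function $u\mapsto vR(u,v)$ belongs to $\mathcal M_{ij}$. In particular $1\in\mathcal M_{ij}$. To see this, take a single edge and $Q=(0,v]$.

(M2) If $\mu_j\in\mathcal M_{ij}$ for each $j\in N(i)$, then $u\prod_j\mu_j(u)$ is nondecreasing. Indeed, glue the corresponding branches at their roots. The resulting tree is a partial cover, and $u\prod_j\mu_j(u)$ is the increment of its copula (3) over the product of the boxes.

(M3) Let $\mu_l\in\mathcal M_{jl}$ for $l\in N(j)\setminus\{i\}$, and put $m(v)=v\prod_l\mu_l(v)$. For $0<v<v'\le1$, the function

$$u\mapsto m(v')R(u,v')-m(v)R(u,v)$$

belongs to $\mathcal M_{ij}$. Indeed, glue the branches at their roots, and join the glued vertex to a new root, mapped to $i$, by an edge carrying $D$. Use the interval $(v,v']$ for the glued vertex and the given boxes elsewhere.

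**Step 2: the distortions $g_{ij}$.** For $0<a<b\le1$, let

$$\ell_{ij}(a,b)=\sup\Big\{\log\frac{\mu(a)}{\mu(b)}:\ \mu\in\mathcal M_{ij},\ \mu(a)>0\Big\}.$$

By Step 1, $0\le\ell_{ij}(a,b)\le\log(b/a)$, and $\ell_{ij}(a,b)\le\ell_{ij}(a,x)+\ell_{ij}(x,b)$ for $a<x<b$.

Let $L_{ij}(a,b)$ be the supremum of $\sum_k\ell_{ij}(x_{k-1},x_k)$ over all finite partitions $a=x_0<\dots<x_K=b$. These sums can only increase under refinement. Hence $L_{ij}$ is additive over adjacent intervals, and $\ell_{ij}\le L_{ij}\le\log(b/a)$. Define

$$g_{ij}(u)=\exp\{-L_{ij}(u,1)\},\qquad g_{ij}(1)=1.$$

This is a distortion. If $\mu(a)>0$, then $\mu(a)/\mu(b)\le e^{L_{ij}(a,b)}=g_{ij}(b)/g_{ij}(a)$. Therefore

$$g_{ij}\,\mu\ \text{ is nonnegative and nondecreasing for every }\mu\in\mathcal M_{ij}.\tag{9}$$

**Step 3: minimality.** Let $J\subset N(i)$ and $f\ge0$. We claim that if $f\prod_{j\in J}\mu_j$ is nondecreasing for all choices of $\mu_j\in\mathcal M_{ij}$, then $f/\prod_{j\in J}g_{ij}$ is nondecreasing.

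Taking all $\mu_j=1$ shows that $f$ is nondecreasing. Fix $a<b$. If $f(a)=0$ there is nothing to prove, so let $f(a)>0$. For $a\le x<x'\le b$ and messages with $\mu_j(x)>0$, the assumption gives

$$\sum_{j\in J}\log\frac{\mu_j(x)}{\mu_j(x')}\le\log\frac{f(x')}{f(x)}.$$

The messages can be chosen separately for each $j$, so $\sum_j\ell_{ij}(x,x')\le\log\{f(x')/f(x)\}$. Sum this over a partition of $[a,b]$. Since finitely many partitions have a common refinement, we obtain

$$\sum_{j\in J}L_{ij}(a,b)\le\log\frac{f(b)}{f(a)},$$

which is the claim.

**Step 4: conclusion.** By (M2) and Step 3 with $f(u)=u$, the function $\varphi_i(u)=u/\prod_{j\in N(i)}g_{ij}(u)$ is nondecreasing. It is positive and equals $1$ at $1$. So it is a distortion, and (4) holds.

Fix $D\in\mathcal K_{ij}$ and $0\le a<b\le1$, and put

$$\psi(v)=g_{ij}(b)R(b,v)-g_{ij}(a)R(a,v),$$

the second term being zero if $a=0$. By (M1) and (9), $\psi\ge0$. Applying (9) to the message in (M3) gives

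$$m(v')\psi(v')-m(v)\psi(v)\ge0.$$

Thus $v\psi(v)\prod_{l\in N(j)\setminus\{i\}}\mu_l(v)$ is nondecreasing for all choices of $\mu_l\in\mathcal M_{jl}$. By Step 3 at the vertex $j$, the function

$$\frac{v\,\psi(v)}{\prod_{l\in N(j)\setminus\{i\}}g_{jl}(v)}=\varphi_j(v)g_{ji}(v)\psi(v)$$

is nonnegative and nondecreasing. It is the increment of (5) between $u=a$ and $u=b$. Hence (5) is fully increasing.

*Forests.* Statement (a) always implies validity on $G$. Conversely, let $G$ be a forest on which $\mathcal K$ is valid, and let the tree $T$ be a partial cover. Paths of $T$ are mapped to walks without backtracking, and in a forest such walks do not revisit a vertex. So $\pi$ identifies $T$ with a subtree of $G$, which is an induced subgraph. After choosing margins on the remaining edges, $P_{T,D}$ is a margin of a copula $P_{G,D}$. This proves (b). ∎

### Proof of Corollary 1

Suppose that (3) is a copula for all trees with degrees at most $n$ and all margins in $\mathcal K$. Take for $G$ the complete graph on $n+1$ vertices, with $\mathcal K_{ij}=\mathcal K$. Its partial covers have degrees at most $n$, so Theorem 2(b) holds. By symmetry, the set $\mathcal M_{ij}$ in the preceding proof does not depend on $(i,j)$. Hence neither do $g_{ij}$ and $\varphi_i$, which gives $g$ and $\varphi$.

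Conversely, given $g$ and $\varphi$, on any graph with degrees $n_x\le n$ formula (3) equals

$$\prod_xg(u_x)^{n-n_x}\cdot\prod_x\varphi(u_x)\prod_{\{xy\}}g(u_x)g(u_y)\frac{D_{xy}(u_x,u_y)}{u_xu_y}.$$

Since $\mathcal K$ is closed under transposition, Proposition 2 applies. ∎

### Proof of Theorem 3

Let $(X,Z)\sim C_{ij}$, and let $\eta$ be an independent standard uniform variable. Put $\xi=c(1/\eta-1)/(1-c)$, with $\xi=\infty$ if $c=1$. Then $\mathbb P(\xi>t)=c/p(t)$ for $t\in[0,1]$, so

$$\mathbb P\{\min(X,\xi)\le t,\ Z\le s\}=s-\{s-C_{ij}(t,s)\}\frac c{p(t)}=\frac{c\,C_{ij}(t,s)+(1-c)ts}{p(t)}=p(s)\tilde\Phi_{ij}(t,s).\tag{10}$$

This function is therefore fully increasing, and the same holds with $i$ and $j$ exchanged.

Define the distortions $\varphi_i(u_i)=p(t_i)$ and $g_{ij}(u_i)=t_i/p(t_i)$. Their product in (4) is $q_{n_i}(t_i)=u_i$. With $D_{ij}$ given by (8), the function (5) is (10) evaluated at $(t_i,t_j)$, so it is fully increasing.

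The function $D_{ij}$ is obtained from (5) by multiplying by the distortions $\varphi_i(u_i)g_{ij}(u_i)^{n_i-1}$ and $g_{ji}(u_j)^{n_j-1}$. It has uniform margins, so it is a copula. Thus Theorem 2(c) holds.

Substituting (8) and $u_i=t_i^{n_i}/p(t_i)^{n_i-1}$ into (3) gives (7). If $c=1$, then $p=1$ and $t_i=u_i^{1/n_i}$. ∎

### Proof of Proposition 3

Let $R=D/\Pi$ for a copula $D$, and let $g,h$ be distortions such that $g(u)h(v)R(u,v)$ is fully increasing. This function has margins $g$ and $h$, so the Fréchet bounds give

$$1-\Big(\frac1{g(u)}-1\Big)\Big(\frac1{h(v)}-1\Big)\le R(u,v)\le\frac1{g(u)}.\tag{11}$$

*(i)* Apply (11) with $g$ and $h=\varphi g$ from Corollary 1. Put $x=1/g(1/2)-1$ and $y=1/h(1/2)-1$. Then $0\le x\le y$ and $(1+x)^{n-1}(1+y)=2$. Hence

$$-m_n\le-xy\le\beta(D)\le x\le2^{1/n}-1.$$

For attainment, let $(x,y)$ achieve $m_n$, so that $0<x\le y\le1$. Take $c=x/y$ and $t=1/(1+y)\ge1/2$. Then $p(t)/t=1+x$, whence $q_n(t)=1/2$. With $C_{ij}=W$ we have $W(t,t)/t^2=1-y^2$, and (8) gives $\beta_{ij}=-cy^2=-m_n$. The upper bound is attained with $c=1$ and $C_{ij}=M$. Intermediate values are obtained by mixing $C_{ij}$ with $\Pi$.

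*(ii)* For a product (1), inequality (11) holds on the edge $\{ij\}$ with $g=g_{ij}$ and $h=g_{ji}$. Fix $u\in(0,1)$ and put $x_{ij}=1/g_{ij}(u)-1$. Then

$$\prod_{\{ij\}\in S}(1+x_{ij})(1+x_{ji})=u^{-d}.$$

Since $|S|=nd/2$, some edge satisfies

$$\big(1+\sqrt{x_{ij}x_{ji}}\big)^2\le(1+x_{ij})(1+x_{ji})\le u^{-2/n}.$$

On this edge,

$$D_{ij}(u,u)/u^2\ge1-(u^{-1/n}-1)^2.\tag{12}$$

Take $u=1/2$.

*(iii)* Along the curve $(1+x)^{n-1}(1+y)=2$, the derivative of $xy$ with respect to $x$ is $y-(n-1)x(1+y)/(1+x)$. At the point $x=y=2^{1/n}-1$ it equals $-(n-2)x$, which is negative for $n\ge3$. Decreasing $x$ slightly therefore increases $xy$ and keeps $x\le y$.

For the limit, parametrize the constraint set by $z=(n-1)\log(1+x)\in[0,(1-1/n)\log2]$. Then $y=2e^{-z}-1$, and $nx-z\to0$ uniformly in $z$. ∎

### Proof of Proposition 4

*(i)* Put $y_i(u)=1/q_{n_i}^{-1}(u)-1$. With $c=1/n$,

$$1/u=(1+y_i)(1+cy_i)^{n_i-1}\le e^{2y_i}.$$

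Let $U,U'$ be independent with density $2u$ on $(0,1)$. Then $\rho(D)=3\,\mathbb E\{D(U,U')/(UU')-1\}$. The variables $X=-2\log U$ and $X'=-2\log U'$ are standard exponential, and $y_i(U)\ge X/4$, $y_j(U')\ge X'/4$.

If $C_{ij}=W$, then (8) gives $D_{ij}/\Pi-1=-c\min(1,y_iy_j)$. Using $\min(1,z)\ge z-z^2/4$, we obtain

$$\rho_{ij}\le-3c\,\mathbb E\min(1,XX'/16)\le-3c\Big(\frac1{16}-\frac1{256}\Big)<-\frac c6.$$

If $C_{ij}=M$, then $D_{ij}/\Pi-1=c\min(y_i,y_j)$, so

$$\rho_{ij}\ge\tfrac34c\,\mathbb E\min(X,X')=\tfrac38c.$$

The coefficient $\rho_{ij}$ is affine in $C_{ij}$ and does not depend on the other bivariate copulas. Mixtures of $W$ and $M$ thus give all intermediate values, separately on each edge.

*(ii)* Let $\alpha_{ij}=\int_0^1u\{1/g_{ij}(u)-1\}\,du$. By (11), $\rho_{ij}\ge-12\alpha_{ij}\alpha_{ji}$. Moreover,

$$\sum_{j\in N(i)}\Big(\frac1{g_{ij}(u)}-1\Big)\le\prod_{j\in N(i)}\frac1{g_{ij}(u)}-1=\frac1u-1,$$

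so $\sum_j\alpha_{ij}\le1/2$. Hence some edge has $\alpha_{ij}+\alpha_{ji}\le d/(2|S|)=1/\bar n$. On this edge, $12\alpha_{ij}\alpha_{ji}\le3/\bar n^2$.

*(iii)* If $(U_1,\dots,U_d)$ follows such a copula, then

$$0\le12\operatorname{Var}\Big(\sum_iU_i\Big)=d+2\sum_{\{ij\}\in S}\rho_{ij}.$$

The mean of the $\rho_{ij}$ over the edges is therefore at least $-1/\bar n$. ∎

### Proof of the claims in Example 1

Suppose that $\theta'=4(n-1)\theta\le1$. Put $\gamma=1/\{2(n-1)\}$, $g(u)=u^\gamma$ and $\varphi(u)=u^{1/2-\gamma}$. Then $\varphi(u)g(u)^n=u$, and

$$g(u)g(v)\varphi(v)\frac{D_\theta(u,v)}{uv}=D_{\theta'}(u^\gamma,v^{1/2})$$

is fully increasing. Corollary 1 gives $n$-validity.

Conversely, let $g,\varphi$ be given by Corollary 1. Put $x=1/g(u)-1$ and $y=1/\{\varphi(u)g(u)\}-1$. Then

$$(n-1)x+y\le(1+x)^{n-1}(1+y)-1=1/u-1.$$

By (11) and the arithmetic-geometric mean inequality,

$$1-e^{-\theta(\log u)^2}\le xy\le\frac{(1/u-1)^2}{4(n-1)}.$$

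Divide by $(\log u)^2$ and let $u\uparrow1$ to get $\theta\le1/\{4(n-1)\}$. For a Liebscher product, the same limit in (12) gives $\theta\le1/n^2$. ∎

### Proof of Proposition 5

For $A\subset V$, let

$$F_A(t)=\prod_{i\in A}p(t_i)\prod_{\{ij\}\in S,\ i,j\in A}\tilde\Phi_{ij}(t_i,t_j).$$

We show by induction on $|A|$ that $\mathrm{Draw}(A,r)$ has distribution function $F_A/p(t_r)$ and that $\mathrm{Draw}(A)$ has distribution function $F_A$. The second statement follows from the first. The first follows directly from the induction hypothesis when $B$ is empty.

Let $B$ be nonempty. By (10), the pair $(Y_j,Z_j)$ has distribution function $p(s)\tilde\Phi_{rj}(t,s)$. The $Y_j$ are independent with the continuous distribution function $\tilde g$. Almost surely, then, $T_r>0$ and $J$ is unique. The function used to redraw $Z_l$ is a distribution function, by (10) with the two variables exchanged.

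Conditioning on $Y_j=y$ and using the induction hypothesis, we find

$$\mathbb P(J=j,\ T\le t)=\frac{F_{A\setminus\{r\}}(t)}{p(t_j)}\int_0^{t_r}\prod_{l\in B\setminus\{j\}}\left\{\tilde g(y)\,\frac{\tilde\Phi_{rl}(y,t_l)}{\tilde g(y)}\right\}p(t_j)\,\tilde\Phi_{rj}(dy,t_j).$$

The functions $y\mapsto\tilde\Phi_{rl}(y,t_l)$ are continuous and nondecreasing, and they vanish at $0$. Summing over $j\in B$ and applying the product rule for Stieltjes integrals gives

$$\mathbb P(T\le t)=F_{A\setminus\{r\}}(t)\prod_{l\in B}\tilde\Phi_{rl}(t_r,t_l)=\frac{F_A(t)}{p(t_r)}.$$

Finally, $F_V(t)$ is the right-hand side of (7). Each edge is used exactly once, when the first of its endpoints is removed, which gives the count of draws. ∎
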